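# Coherent Risk Measures Between Two Quantiles: A Copula Criterion for Compound Poisson Insurance Claims

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Dependent Tail Value-at-Risk (DTVaR) was designed to be coherent, to lie between the Value-at-Risk and a larger quantile, and to account for an associated loss. We ask when any such risk measure exists. We work in the compound Poisson model, with positions that pay a nonnegative, nondecreasing function of each claim and its associated losses. No moments are assumed. A pair of quantile levels admitting a coherent risk measure at every portfolio size exists if and only if the survival Kendall function of a claim satisfies $K(t)=O(t)$. Equivalently, the expected number of undominated claims stays bounded. Let $p\le0.005$ be the tail probability of the upper quantile. For every copula, we determine the required tail probability of the lower quantile, in the worst case over portfolios up to a given size, within a factor $O(\log^4(1/p))$. Without associated losses, order $p\log(1/p)\log\log(1/p)$ always suffices. Order $p\log(1/p)$ is necessary for continuous claims with at least one expected claim.

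**Keywords:** Dependent TVaR; coherent risk measure; Kendall function; collective risk model; regulatory arbitrage

## 1. Introduction

The Value-at-Risk (VaR) $Q_\alpha$ is always finite but is not subadditive. The Tail Value-at-Risk (TVaR) is coherent in the sense of Artzner et al. (1999), but it is sensitive to extreme losses and may be infinite. Cont et al. (2010) showed that this conflict between coherence and robustness is systematic.

Jadhav et al. (2013) proposed averaging a loss between $Q_\alpha$ and a larger quantile $Q_{\alpha_1}$. Josaphat and Syuhada (2021) added an associated loss and defined

$$\mathrm{DTVaR}(S|Y)=E[S\mid Q_\alpha(S)\le S\le Q_{\alpha_1}(S),\ Q_\delta(Y)\le Y\le Q_{\delta_1}(Y)],$$

where $\alpha_1=\alpha+(1-\alpha)^{1+a}$ and $a$ is a contraction parameter. Syuhada et al. (2022) estimate DTVaR from insurance claims and treat it as coherent.

For $a>0$, this cannot hold for all losses. The constant 1 is a finite sum of indicators, each with $Q_{\alpha_1}=0$, so no functional between the two quantiles is subadditive. The same splitting underlies the regulatory arbitrage of VaR studied by Embrechts et al. (2018) and Weber (2018). Their inequality

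$$Q_{1-np}(S_1+\dots+S_n)\le Q_{1-p}(S_1)+\dots+Q_{1-p}(S_n)\tag{1}$$

is sharp in general and becomes empty once $np\ge1$.

Insurance portfolios, however, are usually divided claim by claim, and a larger claim does not produce a smaller payment. We ask whether the aim behind DTVaR can be achieved for such positions. Known positive results on VaR do not answer this. They need special distributional shapes (Ibragimov 2009), or are asymptotic for a fixed portfolio with a finite mean (Daníelsson et al. 2013). Exact subadditivity at all levels forces nonnegative losses to be comonotonic (Mohammed 2025), and the totals paid under different per-claim contracts generally are not.

We answer the question for compound Poisson claims and nonnegative, nondecreasing contracts. The factor $n$ in (1) can be replaced by a factor independent of $n$. Without associated losses, it is $O(\log(1/p)\log\log(1/p))$ for every claim distribution and portfolio size. With associated losses, it is governed by the Kendall function. Tail dependence turns out to help: it keeps the factor bounded as the portfolio grows, whereas independence does not.

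Section 2 sets up the model and Section 3 gives the copula criterion. Section 4 treats claims without associated losses. Section 5 gives applications and Section 6 concludes. The proofs are in Appendix A.

## 2. The Model and the Price of Coherence

A claim is a vector $Z=(X,Y)\in[0,\infty)^{1+r}$, where $X$ is the claim amount and $Y$ lists $r\ge0$ associated losses. Claims $Z_1,Z_2,\dots$ are iid. Their number $N$ is independent of them and Poisson with mean $\lambda>0$. They form a Poisson process with intensity $\nu=\lambda\,\mathrm{Law}(Z)$.

A *contract* is a Borel function $f:[0,\infty)^{1+r}\to[0,\infty)$ that is nondecreasing in each coordinate. Its total payment is

$$S_f=\sum_{i=1}^N f(Z_i).$$

Quota shares, deductibles and excess-of-loss layers are examples. We use lower quantiles and write

$$q=1-\alpha,\qquad p=1-\alpha_1,\qquad L=\log(1/p).$$

Risk measures are defined on all functions of the claims that are bounded below, with values in $(-\infty,\infty]$. We say that $\rho$ *fits* $(p,q)$ if

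$$Q_{1-q}(S_f)\le\rho(S_f)\le Q_{1-p}(S_f)\quad\text{for every contract }f.\tag{2}$$

DTVaR satisfies these inequalities wherever it is defined. The *price of coherence* is

$$\Psi_\lambda(p)=\inf\{q\in(0,1):\text{ some coherent }\rho\text{ fits }(p,q)\},\qquad\inf\emptyset=1.$$

Our candidate is a worst case over stressed claim intensities. Write $\mu(f)=\int f\,d\mu$. Let $\mathcal M_p$ be the set of finite measures $\mu\ll\nu$ such that $\mu(f)\le Q_{1-p}(S_f)$ for every contract $f$. It contains the zero measure. Define

$$\rho_p(S)=\sup_{\mu\in\mathcal M_p}E_\mu[S],$$

where $E_\mu$ is the expectation when the claims are Poisson with intensity $\mu$. The set $\mathcal M_p$ is a halfspace depth region. Such regions were linked to risk measures by Cascos and Molchanov (2007).

As a supremum of expectations, $\rho_p$ is coherent. Since $E_\mu[S_f]=\mu(f)$, it satisfies the upper inequality in (2). In particular, $\rho_p(S_f)$ is finite even for claims with an infinite mean. The difficulty is the lower inequality.

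## 3. The Copula Criterion

With inequalities between vectors read coordinatewise, put

$$J(z)=P(Z\ge z),\qquad K(t)=P(J(Z)\le t).$$

For a bivariate claim with continuous margins and copula $C$, we have $J=1-u-v+C(u,v)$ at marginal ranks $(u,v)$. This is the joint significance level of Syuhada et al. (2022). The function $K$ is the survival version of the Kendall function (Genest and Rivest 1993). For continuous margins, it depends only on the copula. Define

$$\kappa=\kappa(\lambda,p)=\max\Big\{1,\ \sup_{t\ge p/\lambda}\frac{K(t)}t\Big\}.$$

Throughout, $c_0$ is a sufficiently large absolute constant.

**Theorem 1.** *For every $r$, every law of $Z$ and every $\lambda>0$, the following hold.*

*(a) If $p\le0.005$ and $c_0\kappa pL^4\le q<1$, then $\rho_p$ fits $(p,q)$.*

*(b) If a subadditive functional fits $(p,q)$, then $q\ge1-\exp\{-\lambda K((p/\lambda)-)\}$.*

*Consequently, for $\lambda\ge1$ and $p\le0.005$,*

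$$1-e^{-\kappa p}\le\sup_{\lambda'\le\lambda}\Psi_{\lambda'}(p)\le c_0\kappa pL^4.\tag{3}$$

The portfolio size, the number of associated losses and their dependence thus enter (3) only through $\kappa$.

Call a claim *undominated* if no other claim in the portfolio is at least as large in every coordinate.

**Theorem 2.** *For every law of $Z$, the following are equivalent.*

1. *For every $q\in(0,1)$ there is $p\in(0,q)$ such that, for every $\lambda$, some coherent risk measure fits $(p,q)$.*
2. *There are $0<p<q<1$ such that, for every $\lambda$, some subadditive functional fits $(p,q)$.*
3. *$\sup_{t>0}K(t)/t<\infty$.*
4. *The expected number of undominated claims is bounded in $\lambda$.*

## 4. Claims without Associated Losses

When $r=0$, we have $K(t)\le t$ and $\kappa=1$. The price is then known up to an iterated logarithm.

**Theorem 3.** *Let $r=0$ and $p\le0.005$.*

*(a) For every claim distribution and every $\lambda$, $\rho_p$ fits $(p,q)$ whenever $c_0pL\log L\le q<1$.*

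*(b) If $X$ has a continuous distribution function, $\lambda\ge1$, and a subadditive functional fits $(p,q)$, then $q\ge pL/42$.*

This locates the critical contraction parameter of DTVaR.

**Corollary 1.** *Let $r=0$, let $X$ have a continuous distribution function, and let $\lambda\ge1$ and $a>0$. Put $\alpha_1=\alpha+(1-\alpha)^{1+a}$, and suppose that $\ell=\log(1/(1-\alpha))$ exceeds an absolute constant. If $a\le1/(4c_0\ell^2\log\ell)$, a coherent risk measure satisfies (2). If $a>84/\ell^2$, no subadditive functional does.*

## 5. Applications and Examples

**Corollary 2.** *If $(p,q)$ is as in Theorem 1(a) or Theorem 3(a), then for any number of contracts,*

$$Q_{1-q}(S_{f_1}+\dots+S_{f_n})\le Q_{1-p}(S_{f_1})+\dots+Q_{1-p}(S_{f_n}).$$

Suppose a portfolio is divided among carriers by per-claim contracts, and each carrier holds its VaR at level $1-p$. The total payment then exceeds their combined capital with probability at most $q$, however many carriers there are.

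The upper bounds extend to mixed Poisson counts, including negative binomial counts.

**Corollary 3.** *Replace $\lambda$ by a positive random variable $\Lambda$ independent of the $Z_i$. Suppose that $\kappa_0=\sup_tK(t)/t<\infty$ and $p\le0.005$. Then $\rho_p$, defined from the quantiles of the mixed model, fits $(p,q)$ whenever $3c_0\kappa_0pL^5\le q<1$. If $r=0$, then $3c_0pL^2\log L\le q<1$ suffices.*

In the examples, the margins are continuous and $U,V$ are the uniform survival ranks of $X,Y$. The survival copula is $\widehat C$, so that $J(Z)=\widehat C(U,V)$.

**Example 1 (tail dependence).** Suppose $\liminf_{u\downarrow0}\widehat C(u,u)/u>0$, as for Gumbel copulas with parameter above 1. Then $\widehat C(u,u)\ge\chi u$ on $(0,1]$ for some $\chi>0$. Hence $J(Z)\ge\chi\min(U,V)$ and $K(t)\le2t/\chi$. The conditions of Theorem 2 hold.

**Example 2 (FGM copula).** Syuhada et al. (2022) use the Farlie–Gumbel–Morgenstern copula with parameter $\theta$. For $|\theta|<1$, both its density and $\widehat C(u,v)/(uv)$ lie in $[1-|\theta|,2]$. Thus $K(t)$ has order $t\log(e/t)$, and $\kappa$ has order $\log(e\lambda/p)$ for $\lambda\ge1$. At fixed levels, no subadditive functional satisfies (2) once $\lambda$ is large enough.

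**Example 3 (independent coordinates).** Here $K(t)=t\sum_{k=0}^r\log^k(1/t)/k!$. Take $\lambda=5000$ and $p=0.005$. Theorem 1(b) gives $\Psi_\lambda(p)\ge0.07$, $0.42$ and $0.93$ for $r=1,2,3$, respectively.

## 6. Conclusions

For compound Poisson claims and nondecreasing contracts, a coherent risk measure can be placed between two fixed quantile levels at every portfolio size exactly when $K(t)=O(t)$. For continuous margins, this depends on the copula alone, and the heaviness of the tails plays no role.

The measure $\rho_p$ uses the claim model, and we do not claim that it is law invariant. Our $c_0$ is too large for the upper bounds to be numerically useful at regulatory levels. We have not closed the factor $\log L$ in Theorem 3 or optimized the exponent 4 in Theorem 1.

## Appendix A

Give each claim an independent uniform mark, which contracts ignore. We keep the symbol $\nu$ for the resulting atomless intensity. Let $N(A)$ count the claims in $A$, and define $S_u$ for every Borel $u\ge0$. We repeatedly use

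$$P(S>Q_{1-\pi}(S))\le\pi\le P(S\ge Q_{1-\pi}(S)).$$

We need three published results.

- **Centerpoint theorem (Rado 1946).** For every probability measure on $\mathbb R^n$, there is a point such that every closed halfspace containing it has probability at least $1/(n+1)$.
- **Feige's inequality (Feige 2006, Theorem 1 with $\delta=1/2$).** If $W_1,\dots,W_n$ are independent and nonnegative with $EW_i\le g$, then $P(\sum W_i\le\sum EW_i+g/2)\ge1/13$.
- **Mecke's formula (Last and Penrose 2017, Chapter 4).** For a Poisson process $\Pi$ with intensity $\nu$ and measurable $H\ge0$, we have $E\sum_{z\in\Pi}H(z,\Pi-\delta_z)=\int EH(z,\Pi)\,\nu(dz)$.

In Lemmas A1–A3 and Proposition A1, $p\le0.005$, so $L>5$. The first lemma bounds the cost of adding one claim.

**Lemma A1.** *If $0<\tau\le L$ and $\nu(f\ge b)\ge\tau$, then for all $x$,*

$$\tau P(S_f\ge x-b)\le6L\,P(S_f\ge x)+p^4.$$

**Proof.** Choose $A\subset\{f\ge b\}$ with $\nu(A)=\tau$. By Mecke's formula, the left side is at most

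$$\int_AP(S_f+f(z)\ge x)\,\nu(dz)=E[N(A);S_f\ge x]\le6L\,P(S_f\ge x)+Ee^{N(A)-6L}.$$

The last term equals $e^{\tau(e-1)-6L}\le p^4$. ∎

The next proof uses path switching in the manner of Karlin and McGregor (1959). Keller and Klein (2019) prove a related approximate log-concavity for weighted sums of random signs.

**Lemma A2.** *Let $S$ be compound Poisson with jumps in $[0,b]$, and let $B$ be an event with $P(B)\ge\pi>0$. Then $E[S\mid B]\le Q_{1-\pi/6}(S)+b/2$.*

**Proof.** We may assume $b>0$. Put $G(x)=P(S\ge x)$. We first show that

$$G(u)G(v)\le2G(u-\Delta-b)G(v+\Delta)\qquad(\Delta>0,\ v+\Delta\le u).\tag{A1}$$

Take independent compound Poisson processes $S_t,S'_t$ with $S_1,S_1'$ distributed as $S$. Consider the event $\{S_1\ge u,\ S'_1\ge v\}$. The part where $S_1'\ge u-\Delta$ has probability at most $G(v+\Delta)G(u-\Delta)$.

On the remaining part, $S_1-S'_1>\Delta$. At the first time when $S_t-S_t'\ge\Delta$, this difference lies in $[\Delta,\Delta+b]$. Exchange the later increments of the two processes. By the strong Markov property, their joint law is unchanged. The new terminal values are at least $v+\Delta$ and $u-\Delta-b$. This proves (A1).

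Let $y=Q_{1-\pi/2}(S)$, $x=Q_{1-\pi/6}(S)$ and $w=x-y+b$. For $t\ge x$, apply (A1) with $u=t+2\varepsilon$, $v=y$ and $\Delta=x-y+\varepsilon$. Letting $\varepsilon\downarrow0$ gives

$$P(S>t)\le\tfrac23P(S>t-w).$$

Hence $E(S-x)_+\le w(\pi/6)\sum_{k\ge0}(2/3)^k=w\pi/2$, and

$$E[S\mid B]\le\frac1\pi\int_{1-\pi}^1Q_t(S)\,dt\le\frac y2+\frac x2+\frac w2=x+\frac b2.\qquad∎$$

The third lemma gives a perturbation of the intensity that changes probabilities of order $p$ or more by at most a constant factor. Put $h(0)=0$ and

$$h(t)=\frac{t\log(eL/t)}{32L}\quad(0<t\le L),\qquad h(t)=\frac1{32}\quad(t\ge L).$$

This function is nondecreasing and concave, and $h(t)\le t/8$ for $t\ge p^3$.

**Lemma A3.** *Suppose that $u,v\ge0$, $\varepsilon\ge0$ and, for all $y\ge0$,*

$$\nu(u>y)\le\nu(v>y)+4h(\nu(v>y))+\varepsilon.$$

*Then $P(S_u\ge x)\le e\,P(S_v\ge x)+ep^3+\varepsilon$ for all $x$.*

**Proof.** Let $v^*$ be the nonincreasing rearrangement of $v$ on $(0,\infty)$. Let $\Pi$ and $\Pi'$ be Poisson processes there, with intensities $dt$ and $(1+4h'(t))\,dt$. Then $\sum_{t\in\Pi}v^*(t)$ has the law of $S_v$. The sum $S'=\sum_{t\in\Pi'}v^*(t)$ has jumps above $y$ at rate $\nu(v>y)+4h(\nu(v>y))$.

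A compound Poisson variable is stochastically increasing in its jump tail function, as the rearrangement representation shows. Deleting the largest jumps of $S_u$, of total rate at most $\varepsilon$, therefore gives $P(S_u\ge x)\le\varepsilon+P(S'\ge x)$.

Let $D$ be the density of the law of $\Pi'$ with respect to that of $\Pi$. On $(0,L)$ we have $4h'(t)=\log(L/t)/(8L)$, so $(1+4h')^{4L}\le\sqrt{L/t}$. Thus

$$ED^{4L}=\exp\int_0^L\big[(1+4h')^{4L}-1-16Lh'\big]dt\le e^L.$$

It follows that $E[D;D>e]\le e^{1-4L}e^L=ep^3$, and so $P(S'\ge x)\le e\,P(S_v\ge x)+ep^3$. ∎

**Proposition A1.** *Let $\beta(p)=c_0\kappa pL^4$. If $r=0$, we may instead take $\beta(p)=c_0pL\log L$. Suppose a contract $f_0$ satisfies $P(S_{f_0}\ge s)\ge\beta(p)$. Then there is a finite measure $\mu\ll\nu$ with*

$$\mu(f_0)\ge s,\qquad P(S_f\ge\mu(f))>p\quad\text{for every contract }f.$$

**Proof.** We replace the claims by a random measure in a space of dimension $O(L\log L)$, take a centerpoint, and transfer its depth back to the claims.

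**Step 1: cells.** Put $\varphi=f_0$ if $r\ge1$, and $\varphi(z)=z$ if $r=0$. The *rank* of a claim $z$ with mark $w$ is

$$T=\nu(\varphi>\varphi(z))+w\,\nu(\varphi=\varphi(z)).$$

The map $T$ carries $\nu$ to Lebesgue measure on $(0,\lambda)$. Up to null sets,

$$\{f>y\}=\{T<\nu(f>y)\}\tag{A2}$$

holds for $f=f_0$. If $r=0$, it holds for every contract.

Call a claim *good* if $T>p^3$ and $\lambda J(z)>h(T)/\kappa$. By the definition of $\kappa$, we have $\nu(\lambda J\le t)\le\kappa\max(t,p)$. Therefore

$$\nu(\text{not good},\ T\le t)\le p^3+h(t)+\kappa p\le h(t)+2\kappa p.\tag{A3}$$

Set $t_0=p^3$ and $t_j=t_{j-1}+h(t_{j-1})$. Let $m$ be the first index with $t_m\ge L$. By concavity,

$$\int_{t_{j-1}}^{t_j}\frac{dt}{h(t)}\ge\frac{h(t_{j-1})}{h(t_j)}\ge\frac{t_{j-1}}{t_j}\ge\frac89.$$

Also $\int_{t_0}^Ldt/h(t)=32L\log\log(eL/t_0)\le32L\log(4L)$. Hence

$$m\le1+36L\log(4L).\tag{A4}$$

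For $j\le m$, let the cell $A_j$ consist of the good claims with $T\in(t_{j-1},t_j]$. Let $A_\infty$ consist of those with $T>t_m$. Put $\tau_j=h(t_{j-1})/\kappa$ and $\tau_\infty=1/(32\kappa)$. Then $\nu(A_j)\le\kappa\tau_j$ for $j\le m$. Null cells are omitted from all sums.

For a contract $f$, let $b_j$ be its essential supremum on $A_j$, with $b_\infty=0$ if $A_\infty$ is null. For every non-null cell, including $A_\infty$,

$$b_j<\infty,\qquad\nu(f\ge b_j)\ge\tau_j.\tag{A5}$$

Indeed, if $y<b_j$, some $z\in A_j$ has $f(z)>y$. Monotonicity gives $\nu(f>y)\ge\lambda J(z)>\tau_j$, and (A5) follows.

For $j\le m$, let $n_j=N(A_j)$ and let $\pi_j$ be the normalized restriction of $\nu$ to $A_j$. Define $\bar f$ to equal $\pi_j(f)$ on $A_j$ for $j\le m$, $f$ on $A_\infty$, and zero elsewhere. Then

$$S_{\bar f}=\sum_{j\le m}n_j\pi_j(f)+R_f,$$

where $R_f$, the payment on $A_\infty$, is independent of the $n_j$.

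**Step 2: averaging $f_0$.** Fix $y\ge0$, and put $t=\nu(f_0>y)$ and $t'=\nu(\bar f_0>y)$. A good claim with $T\le t-h(t)$ lies in $A_\infty$ or in a cell with $t_j\le t$. By (A2), almost every such claim has $\bar f_0>y$. Thus (A3) gives

$$t'\ge t-2h(t)-2\kappa p.$$

If $t\ge8\kappa p$, then $t'\ge t/2$, and so $h(t)\le2h(t')$. In all cases, $t\le t'+4h(t')+8\kappa p$. Lemma A3 yields

$$P(S_{f_0}\ge s)\le e\,P(S_{\bar f_0}\ge s)+ep^3+8\kappa p.\tag{A6}$$

**Step 3: discretizing $A_\infty$.** Let $k_1=\lceil2L\rceil$, so that $2^{-k_1}\le p$. For $1\le k\le k_1$, put $x_k=Q_{1-2^{-k}}(R_{f_0})$ and

$$\eta_k(A)=E[N(A\cap A_\infty)\mid R_{f_0}\ge x_k].$$

Then $\eta_k\le2^k\nu$ and $\eta_k(f_0)\ge x_k$. Let $U$ be an independent uniform variable and $I=\min\{k_1,\lceil\log_2(1/U)\rceil\}$. Define the random measure

$$M=\sum_{j\le m}n_j\pi_j+\eta_I.$$

The variable $Q_{1-U}(R_{f_0})$ has the law of $R_{f_0}$, and it is at most $x_I$ unless $U<2^{-k_1}$. Hence $P(S_{\bar f_0}\ge s)\le P(M(f_0)\ge s)+p$. With (A6),

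$$P(S_{f_0}\ge s)\le e\,P(M(f_0)\ge s)+12\kappa p.\tag{A7}$$

Now take any contract $f$ and any $y$. If $k$ is the smallest index with $\eta_k(f)\ge y$, then $P(\eta_I(f)\ge y)\le P(I\ge k)=2^{1-k}$. Lemma A2 gives $P(R_f\ge y-b_\infty/2)\ge2^{-k}/6$. If there is no such index, then $P(\eta_I(f)\ge y)=0$. Conditioning on the $n_j$, we obtain

$$P(M(f)\ge x)\le12\,P(S_{\bar f}\ge x-b_\infty/2)\quad\text{for all }x.\tag{A8}$$

**Step 4: the centerpoint.** The measure $M$ is a linear combination of the $\pi_j$ and $\eta_k$, with nonnegative coefficients $n_j$ and $1\{I=k\}$. By (A7), the event $\{M(f_0)\ge s\}$ has positive probability. Take a centerpoint of the conditional law of the coefficient vector given this event, and let $\mu$ be the corresponding combination.

Its coefficients are nonnegative and $\mu(f_0)\ge s$. Otherwise, a closed halfspace containing the centerpoint would have conditional probability zero. Thus $\mu$ is a finite measure with $\mu\ll\nu$. By (A5), every contract defines a finite linear functional of the coefficients. Therefore

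$$P(M(f_0)\ge s)\le(m+k_1+1)\,P(M(f)\ge\mu(f))\quad\text{for every contract }f.\tag{A9}$$

Suppose, for a contradiction, that some contract $f$ satisfies $P(S_f\ge x)\le p$ at $x=\mu(f)$. Write $b=b_\infty$.

**Step 5: the case $r=0$.** By (A2), $\nu(\bar f>y)\le t+h(t)$, where $t=\nu(f>y)$. If $A_\infty$ is not null, (A2) also gives $\nu(f\ge b)\ge L$. Lemma A1 then yields $P(S_f\ge x-b)\le7p$. This bound is trivial if $A_\infty$ is null. By (A8) and Lemma A3,

$$P(M(f)\ge x)\le12(7ep+ep^3)\le240p.$$

Now (A4), (A7) and (A9) bound $P(S_{f_0}\ge s)$ by an absolute multiple of $pL\log L$. For large $c_0$, this is a contradiction.

**Step 6: the general case.** For $j\le m$, put $g_j=b_j-\pi_j(f)$. Let $\Gamma=\max\{g_j:n_j\ge1\}$, with $\max\emptyset=0$.

Condition on the $n_j$ and on the claims in $A_\infty$. The claims in the cells $A_j$, $j\le m$, are then independent with laws $\pi_j$. The variables $b_j-f(z)$ attached to them are nonnegative with means $g_j$. On $\{\Gamma\le g\}$, Feige's inequality shows that $S_f\ge S_{\bar f}-g/2$ with conditional probability at least $1/13$. Hence, for all $y$ and $g\ge0$,

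$$P(S_{\bar f}\ge y,\ \Gamma\le g)\le13\,P(S_f\ge y-g/2).\tag{A10}$$

Consider the event $\{S_{\bar f}\ge x-b/2\}$. Its part with $\Gamma\le b$ has probability at most $13P(S_f\ge x-b)$.

On the rest, there is a $j$ with $g_j>b$, $n_j\ge1$ and $\Gamma\le g_j$. Delete one claim from $A_j$. This lowers $S_{\bar f}$ by $b_j-g_j$ and preserves $\Gamma\le g_j$. Moreover, $P(n_j=k)\le\nu(A_j)P(n_j=k-1)$ for $k\ge1$. The part belonging to $j$ therefore has probability at most

$$\nu(A_j)\,P(S_{\bar f}\ge x-b/2-b_j+g_j,\ \Gamma\le g_j)\le13\,\nu(A_j)\,P(S_f\ge x-b_j),$$

by (A10) and $g_j>b$.

By (A5) and Lemma A1, $\tau_jP(S_f\ge x-b_j)\le7Lp$ for each non-null cell. This also holds for $j=\infty$ when $A_\infty$ is null. Summing, and using $\nu(A_j)\le\kappa\tau_j$ and $1/\tau_\infty=32\kappa$, gives

$$P(S_{\bar f}\ge x-b/2)\le91\kappa(m+32)Lp.$$

Now (A4) and (A7)–(A9) bound $P(S_{f_0}\ge s)$ by an absolute multiple of $\kappa pL^3(\log L)^2\le\kappa pL^4$. For large $c_0$, this is again a contradiction. Integrating the marks out of $\mu$ completes the proof. ∎

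**Proof for Theorem 1.** (a) Given $f_0$, apply Proposition A1 with $s=Q_{1-q}(S_{f_0})$. The inequality $P(S_f\ge\mu(f))>p$ implies $\mu(f)\le Q_{1-p}(S_f)$. Thus $\mu\in\mathcal M_p$, and $\rho_p(S_{f_0})\ge s$.

(b) Suppose $\lambda J(z)<p$. For small $\varepsilon>0$, the open orthant $\{z':z'_i>z_i-\varepsilon\text{ for all }i\}$ contains $z$ and has $\nu$-measure below $p$. Countably many such orthants $O_1,O_2,\dots$ cover $\{\lambda J<p\}$, which has measure $\lambda K((p/\lambda)-)$.

Each $1_{O_j}$ is a contract, and $Q_{1-p}(N(O_j))=0$. Subadditivity and (2) give $Q_{1-q}(\sum_{j\le n}N(O_j))=0$. Hence

$$q\ge1-\exp\{-\nu(O_1\cup\dots\cup O_n)\},$$

and we let $n\to\infty$.

The upper bound in (3) follows because $\kappa$ is nondecreasing in $\lambda$. For the lower bound, take $t'>t\ge p/\lambda$ and $\lambda'=p/t'$. Part (b) gives $\Psi_{\lambda'}(p)\ge1-e^{-pK(t)/t'}$. Let $t'\downarrow t$ and take the supremum over $t$, noting that $K(1)=1$. ∎

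**Proof for Theorem 2.** Clearly 1 implies 2. Under 2, Theorem 1(b) with $\lambda=p/t$ gives $K(t-)/t\le-\log(1-q)/p$ for all $t>0$, which implies 3. Under 3, $\kappa$ is bounded uniformly in $\lambda$ and $p$. Since $pL^4\to0$ as $p\to0$, Theorem 1(a) gives 1.

By Mecke's formula, the expected number of undominated claims is $\lambda Ee^{-\lambda J(Z)}$. It satisfies

$$e^{-1}\lambda K(1/\lambda)\le\lambda Ee^{-\lambda J(Z)}=\lambda^2\int_0^\infty e^{-\lambda t}K(t)\,dt\le\sup_t\frac{K(t)}t.$$

Thus 3 and 4 are equivalent. ∎

**Proof for Theorem 3.** Part (a) follows from Proposition A1 as in Theorem 1(a).

For (b), use the rank $T=\lambda J(X)$ and let $N_t$ count the claims with $T\le t$. Each $N_t$ is the payment of a contract, and $(N_t)_{t\le1}$ is a unit-rate Poisson process. Put

$$n=\Big\lfloor\frac L{6\log2}\Big\rfloor\ge1,\qquad u_j=2^{j-1}p^{2/3},\qquad v_j=2^{-j}p^{1/3}.$$

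Then $u_1<\dots<u_n\le v_{n+1}<\dots<v_1<1$ and $u_jv_j=p/2$.

For $j\le n$, let $S_j=N_{u_j}+N_{v_j}$. If $S_j\ge3$, then either $N_{v_j}\ge3$, or $N_{u_j}\ge1$ and $N_{v_j}\ge2$. Hence

$$P(S_j\ge3)\le v_j^3/6+u_jv_j\le p,$$

so $Q_{1-p}(S_j)\le2$. Subadditivity and (2) give $P(\sum_jS_j>2n)\le q$.

For $i\le n$, let $E_i$ be the event that there is one rank in $(0,u_i]$, one in $(v_{i+1},v_i]$, and no other in $(0,v_1]$. These events are disjoint, and $P(E_i)=(p/4)e^{-v_1}\ge p/5$.

On $E_i$, we have $N_{v_j}=2$ for $j\le i$, and $N_{v_j}\ge N_{u_j}=1$ for $j\ge i$. Thus every $S_j\ge2$ and $S_i=3$. Therefore

$$q\ge\frac{np}5\ge\frac{pL}{60\log2}\ge\frac{pL}{42}.\qquad∎$$

**Proof for Corollary 1.** Here $p=q(1-e^{-a\ell})\le qa\ell$. In the first case, $p\le p^*:=q/(4c_0\ell\log\ell)$. For large $\ell$, we have $\log(1/p^*)\le2\ell$, so Theorem 3(a) shows that $\rho_{p^*}$ fits $(p^*,q)$. It then also fits $(p,q)$.

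Conversely, if a subadditive functional fits $(p,q)$, then Theorem 3(b) and $L\ge\ell$ give $1-e^{-a\ell}\le42/\ell$. For $\ell\ge84$, this implies $a\le84/\ell^2$. ∎

**Proof for Corollary 2.** A sum of contracts is a contract. Apply (2) and the subadditivity of $\rho_p$. ∎

**Proof for Corollary 3.** Let $P_\lambda$ denote the Poisson model, and define $\beta$ with $\kappa_0$ in place of $\kappa$. With $k_1=\lceil2L\rceil$, the hypothesis gives $q\ge p+k_1\beta(p)$. Put $s=Q_{1-q}(S_{f_0})$ and $\lambda_k=Q_{1-2^{-k}}(\Lambda)$. Payments are stochastically increasing in $\lambda$, so

$$q\le P(S_{f_0}\ge s)\le p+\sum_{k=1}^{k_1}2^{-k}P_{\lambda_k}(S_{f_0}\ge s).$$

Some $k$ therefore has $P_{\lambda_k}(S_{f_0}\ge s)\ge2^k\beta(p)$. For $c_0\ge200$, this forces $2^kp\le0.005$, and $2^k\beta(p)\ge\beta(2^kp)$. Proposition A1, applied at $\lambda_k$ and $2^kp$, gives $\mu$ with $\mu(f_0)\ge s$ and

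$$P(S_f\ge\mu(f))\ge P(\Lambda\ge\lambda_k)\,P_{\lambda_k}(S_f\ge\mu(f))>p$$

for every contract $f$. Conclude as in Theorem 1(a). ∎
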